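# Collecting Means and Frequencies with Optimal Maximum Error under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Local differential privacy (LDP) lets an aggregator learn statistics of its users from randomized reports. The Harmony system of Nguyên et al. estimates the means of $d$ numeric attributes of $n$ users with maximum error $O(\sqrt{d\log(d/\beta)}/(\epsilon\sqrt n))$, except with probability $\beta$. It has a similar guarantee for categorical attributes. These bounds concern small $\epsilon$, and later work covers the other regimes only in part.

We determine the optimal maximum error for numeric attributes, up to an absolute constant, for every $n$, $d$, $\epsilon$ and message length, and every $\beta$ below an absolute constant. Our protocols are non-interactive, while our lower bounds allow arbitrary interaction and biased estimates. For mixed numeric and categorical attributes with arbitrary domain sizes, we give a protocol that is optimal whenever $\epsilon\le d/2$, and for every $\epsilon$ if the users are sampled from a population. For fixed mixed data with large domains, we also find the exact exponential rate at which the error decays in $\epsilon$.

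## 1 Introduction

A usage report from a phone or a browser has many fields, some numeric and some categorical. Under LDP, the device randomizes its report before sending it. The aggregator wants all means and frequencies to be accurate at once, so the natural measure of quality is the largest error.

Harmony [1] asks each user for one randomized bit about one random attribute. For numeric data, its error is $O(\sqrt{d\log(d/\beta)}/(\epsilon\sqrt n))$ with probability $1-\beta$ [1, Lemma 3]. For categorical attributes with at most $k$ values, $\log(d/\beta)$ becomes $\log(dk/\beta)$, by [1, Lemma 4] and a union bound. Both proofs assume $\epsilon=O(1)$.

Later work improved the mechanisms [2] and the lower bounds [4, 5], but three gaps remain. First, the interactive lower bounds of [4, 5] miss a logarithmic factor for the maximum error. Second, Harmony estimates the mean of the users' *actual* tuples, so there is no sampling error and the optimal error tends to zero as $\epsilon$ grows. Lower bounds for population means say nothing about this once $\epsilon$ exceeds $d$. Third, for categorical data with $\epsilon>1$, the known bounds do not match even for one attribute [6].

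We address these gaps with three results. Write $L=\log(d/\beta)$.

1. **Numeric attributes (Theorem 1).** We find the optimal error in all regimes. For example, if $\epsilon\ge d$, it is
$$\Theta\Big(e^{-\epsilon/(d+2)}\sqrt{L/n}\Big)\ \text{ for large } n,\qquad \Theta\Big(\big(ne^{-\epsilon}/\beta\big)^{1/d}\min\{1,\sqrt{L/n}\}\Big)\ \text{ for small } n.$$
The theorem also covers everything in between. The main tool is a sharp anti-concentration inequality for the maximum norm of a sum of independent vectors (Lemma 3).

2. **Mixed attributes (Theorem 2).** Let $K$ be the sum of the logarithms of the domain sizes. For $1\le\epsilon\le d/2$, the optimal error has order
$$\min\left\{1,\ \sqrt{\frac{dL}{n\epsilon}}+\frac{K}{n\log\big(1+\sqrt{Ke^\epsilon/n}\big)}\right\}.$$
For $\epsilon\le1$, the term $d\log k$ in Harmony's bound improves to $K$.

3. **Mixed attributes with large budgets (Theorem 3).** With $d_n$ numeric attributes, $d_c$ categorical attributes with large domains, and large $n$, the optimal error is $e^{-\epsilon/(2+d_n+2d_c)}/\sqrt n$ up to logarithmic factors.

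### 1.1 An Illustrative Use Case

Consider a report with many gauges and switches, and a few fields with huge domains, such as the name of a crashed application. Harmony's guarantee is governed by the largest domain. Theorem 2 shows that for $1\le\epsilon\le d$ and $n\ge Ke^\epsilon$, the error is $O(\sqrt{dL/(n\epsilon)}+\sqrt{K/(ne^\epsilon)})$. The cost of the large domains thus falls exponentially in the *whole* budget $\epsilon$, although that budget also protects all the other fields.

Section 2 sets up the model. Section 3 presents the protocols and the lower bounds. Section 4 discusses related work, and Section 5 lists what remains open.

## 2 Preliminaries

User $i\in[n]$ holds a tuple $t_i$ with attributes $A_1,\dots,A_d$. A numeric attribute has domain $[-1,1]$, and a categorical attribute $A_j$ has domain $[k_j]$ with $k_j\ge2$. The aggregator estimates the mean of each numeric attribute and the frequency of each categorical value among $t_1,\dots,t_n$. Its *error* is the largest absolute error of these estimates.

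A protocol may use public randomness and may be fully interactive. The history determines who speaks next, and each user sends at most $b\in\{1,2,\dots,\infty\}$ bits in total. Given the public randomness, the probability of a transcript $\pi$ is $\prod_i q_i(\pi,t_i)$, where $q_i(\pi,t_i)$ is the probability that user $i$ gives the replies recorded in $\pi$. We count the public randomness as part of $\pi$.

**Definition 1.** A protocol satisfies $\epsilon$-LDP if $q_i(\pi,t)\le e^\epsilon q_i(\pi,t')$ for all $i,t,t'$ and all possible transcripts $\pi$.

For $b=\infty$, our lower bounds use only this inequality and the product form, so they also cover real-valued messages.

Let $\mathrm{err}=\mathrm{err}(\beta)$ be the infimum of those $\alpha$ for which some $\epsilon$-LDP protocol has, on every dataset, error at most $\alpha$ with probability at least $1-\beta$. Throughout, $0<\beta\le\beta_0$ for a sufficiently small absolute constant $\beta_0$. The symbols $\lesssim,\gtrsim,\asymp,O(\cdot)$ hide only absolute constants. Logarithms are natural.

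**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $\ell,\ L$ | $\log(1/\beta)$ and $\log(d/\beta)$ |
| $s$ | $\min\{1,\sqrt{L/n}\}$ |
| $I$ | $\min\{\epsilon^2,\epsilon,b,d\}$ |
| $K$ | $\sum_j\log k_j$, with $k_j=2$ for a numeric attribute |
| $\omega$ | $e^{\min\{\epsilon,\epsilon^2\}}-1$ |
| $B(\mu,x)$ | $x/\log(1+\sqrt{x/\mu})$ |

**Standard tools.** *Randomized response* on a set of size $G$ replaces its input by a uniform element with probability $G/(G+e^\epsilon-1)$, and keeps it otherwise. It satisfies $\epsilon$-LDP [10].

The function $B=B(\mu,x)$ increases with $\mu$. Since $u/(1+u)\le\log(1+u)\le u$,
$$\sqrt{\mu x}\le B\le\sqrt{\mu x}+x,\qquad x\le B\log(1+B/\mu)\le2x.\tag{1}$$

Let $W_i$ be independent and centered, with $|W_i|\le a$ and total variance at most $a^2\mu$. Bennett's inequality gives
$$\Pr\Big[\big|\textstyle\sum_iW_i\big|>ay\Big]\le2(1+y/\mu)^{-y/2}.\tag{2}$$
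For $y=C\cdot B(\mu,x)$ with $C\ge1$, the right side is at most $2e^{-Cx/2}$.

If an event $F$ has $P(F)\ge1-\eta$, the data processing inequality gives
$$\mathrm{KL}(P\|Q)\ge(1-\eta)\log(1/Q(F))-\log2.\tag{3}$$

The next lemma collects known facts about posteriors; see [13, 14, 17].

**Lemma 1.** Let the tuples be drawn independently from a distribution $p$. Given the transcript, they are independent, with densities $f_i$ relative to $p$. With $c_i=\inf f_i\in[e^{-\epsilon},1]$,
$$c_i\le f_i\le e^\epsilon c_i,\qquad \mathbb E\sup f_i\le2^b,\qquad \mathbb E\,\mathrm{KL}(f_ip\|p)\le3\min\{\epsilon^2,\epsilon,b\}.$$

*Proof.* Let $\bar q_i=\int q_i(\pi,\cdot)\,dp$. Bayes' rule gives independence and $f_i=q_i/\bar q_i$, which proves the first claim.

Since $q_i\le1$, we have $\mathbb E\sup f_i\le\sum_\pi\prod_{i'\ne i}\bar q_{i'}$ for each value of the public randomness. If user $i$ sent fair coins instead, $\pi$ would have probability at least $2^{-b}\prod_{i'\ne i}\bar q_{i'}$. Hence the sum is at most $2^b$.

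The divergence is at most $\log\sup f_i$, which gives the bounds $\epsilon$ and, by Jensen's inequality, $b$. For $\epsilon\le1$ it is also at most $\int(f_i-1)^2dp\le(e^\epsilon-1)^2\le3\epsilon^2$. ∎

**Remark.** Let $\mathrm{err}_{\rm iid}$ be the analogue of $\mathrm{err}$ when the tuples are sampled from an unknown distribution whose statistics are to be estimated. By the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities, the sampling error is $O(s)$ with probability $1-\beta$. Thus
$$\mathrm{err}_{\rm iid}(2\beta)\le\mathrm{err}(\beta)+O(s).\tag{4}$$

## 3 Estimating Means and Frequencies Optimally

Section 3.1 treats numeric tuples. Sections 3.2 and 3.3 add categorical attributes.

### 3.1 Estimating Means of Numeric Attributes

**Harmony and Wang et al.'s method.** Following [2], let each user apply Harmony's one-bit mechanism to $m=\min\{\lceil\epsilon\rceil,b,d\}$ publicly sampled attributes, with budget $\epsilon/m$ each. The resulting unbiased report of an attribute has magnitude and variance $O(d/I)$. Bernstein's inequality and clipping give
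$$\mathrm{err}\lesssim\min\{1,\sqrt{dL/(nI)}\}.\tag{5}$$

**The cost of splitting the budget.** For $\epsilon\gg d$, the noise of [2] has standard deviation of order $e^{-\epsilon/(4d)}$. A staircase mechanism [8] on each attribute gives $e^{-\epsilon/(3d)}$. The following theorem shows what is achievable. Define
$$\psi(\mu)=0\ \text{ for }\mu\le\beta,\qquad\psi(\mu)=B(\mu,\ell)\ \text{ for }\mu>\beta .$$

**Theorem 1.** Let all attributes be numeric. If $\min\{\epsilon,b\}\le d$, then
$$\mathrm{err}\asymp\min\Big\{1,\sqrt{\frac{dL}{nI}}\Big\}.$$
If $\min\{\epsilon,b\}\ge d$, then
$$\mathrm{err}\asymp\min\left\{1,\ s\,2^{-b/d}+\inf_{\mu>0}\Big[\frac{\psi(\mu)}n+s\Big(\frac{n}{\mu e^\epsilon}\Big)^{1/d}\Big]\right\}.\tag{6}$$
Non-interactive protocols attain both bounds.

**Proposed method.** Algorithm 1 rounds the tuple to a grid and privatizes it as a whole. A finer grid reduces the rounding error, but forces more reports to be replaced by noise. The parameter $\mu$ in (6) controls this balance, which also underlies multivariate staircase mechanisms [8, 9].

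> **Algorithm 1: Reporting a numeric tuple**
>
> *Input:* $t_i\in[-1,1]^d$, budget $\epsilon$, grid size $g\ge2$.
>
> 1. Take $g$ equally spaced points from $-1$ to $1$.
> 2. Round each coordinate at random to a neighboring point, preserving its expectation.
> 3. Send the rounded tuple by randomized response on the $g^d$ grid tuples.

**Lemma 2.** The upper bound in (6) holds.

*Proof.* Fix $\mu>0$ and put
$$\delta_0=\frac{\mu}{2d^3n},\qquad g=\Big\lfloor\min\{2^b,\delta_0(e^\epsilon-1)\}^{1/d}\Big\rfloor,\qquad r=2^{-b/d}+\Big(\frac n{\mu e^\epsilon}\Big)^{1/d}.$$
Since $(4d^3)^{1/d}\le6$, we have $1/(g+1)\le6r$. We must achieve error $O(sr+\psi(\mu)/n)$.

If $g<2$, then $r\gtrsim1$. If $\delta_0>1/2$, then $\psi(\mu)/n\ge\sqrt{d^3\ell/n}\ge s$ by (1). In both cases, the bound $O(s)$ from (5) suffices.

Otherwise run Algorithm 1. It satisfies $\epsilon$-LDP, uses at most $b$ bits, and replaces each report with probability $\delta\le\delta_0$. Each rounding error is centered and of size $O(r)$. By Hoeffding's inequality, rounding changes all means by $O(sr)$ with probability $1-\beta/2$.

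If $\mu\le\beta$, the aggregator returns the plain average. With probability $1-\beta/2$, no report is replaced, and we are done.

If $\mu>\beta$, it divides the average by $1-\delta$. Given the rounded tuples, each user contributes to each coordinate a centered error of size at most $3$ and variance at most $16\delta$. By (2), with probability $1-\beta/2$ all $d$ sums of these errors are $O(B(\mu/d^3,L))$.

It remains to show that $B(\mu/d^3,L)\le B(\mu,\ell)$. Let $\rho=L/\ell\in[1,d]$ and $x=\sqrt{\ell/\mu}$. Since $\mu>\beta$, we have $1+x\le1/\beta$, so $(1+x)^{\rho-1}\le d$. Therefore
$$(1+x)^\rho\le1+\rho dx\le1+\sqrt{d^3L/\mu}.$$
Taking logarithms gives the claim. ∎

**Optimality.** The same balance is forced on every protocol. In Lemma 1, a small $c_i$ caps the posterior density, while a large $c_i$ leaves a chance that $t_i$ is a fresh draw from the prior. The next two lemmas turn these alternatives into error bounds. In the first, the coordinates of each vector may depend on one another arbitrarily, yet the factor $\log d$ still appears.

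**Lemma 3.** Let $X_1,\dots,X_n$ be independent random vectors in $\mathbb R^d$ with Lebesgue densities at most $\sigma^{-d}$. If $\Pr[\|\sum_iX_i-z\|_\infty>\Delta]\le\eta\le1/16$ for some $z$, then
$$\Delta\gtrsim\sigma\min\big\{n,\sqrt{n\log(d/\eta)}\big\}.$$

*Proof.* Let $m=\min\{n,\lfloor\log_4(d/(4\eta))\rfloor\}\ge1$. Split the vectors into $m$ groups of size at least $n/(2m)$, with sums $Z_1,\dots,Z_m$.

Write $M(X)$ for the essential supremum of the density of $X$. Bobkov and Chistyakov [12, Theorem 1] prove that independent vectors in $\mathbb R^d$ satisfy
$$M\big(\textstyle\sum_iX_i\big)^{-2/d}\ge e^{-1}\sum_iM(X_i)^{-2/d}.$$
So each $Z_a$ has density at most $\tau^{-d}$, where $\tau=\sigma\sqrt{n/(2em)}$. It suffices to prove $\Delta\ge m\tau/(32e)$.

Let $Z$ be the $m\times d$ matrix with rows $Z_a$ and columns $Z^j$. We show that $Z$ lies, with constant probability, in a set of small volume.

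*All entries are confined.* Let $Z'$ be an independent copy of $Z$. Lévy's inequality for independent symmetric vectors gives
$$\Pr\big[\max_a\|Z_a-Z_a'\|_\infty>2\Delta\big]\le2\Pr\big[\|\textstyle\sum_a(Z_a-Z'_a)\|_\infty>2\Delta\big]\le4\eta.$$
Hence there is a fixed matrix $w$ such that, with probability at least $1-4\eta$, all entries of $Z-w$ lie in $[-2\Delta,2\Delta]$.

*Most columns are confined in $\ell_1$.* Say that column $j$ *fails* if its sum differs from $z_j$ by more than $\Delta$. Let $\phi_j$ be the probability of this given the earlier columns. Let $G_j$ be the event that none of the first $j$ columns fails. Summing over the first failure gives
$$\sum_j\mathbb E[\mathbf 1_{G_{j-1}}\phi_j]\le\eta.\tag{7}$$

Given the earlier columns, the entries of $Z^j$ are independent. Generate a conditionally independent copy $W^j$ by applying their conditional quantile functions to auxiliary independent uniform variables. Then $W^j$ is a function of these variables and of $Z^1,\dots,Z^{j-1}$.

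Call $j$ *wild* if $\|Z^j-W^j\|_1>2\Delta$. The entries of $Z^j-W^j$ are conditionally independent and symmetric. Given their magnitudes, they all have the same sign with probability at least $2^{1-m}$. If this happens for a wild $j$, then $Z^j$ or $W^j$ fails. So, given the earlier columns, $j$ is wild with probability at most $2^m\phi_j$.

Let $N$ be the number of wild columns. By (7) and $m2^m\le4^m\le d/(4\eta)$,
$$\mathbb E[N\mathbf 1_{G_d}]\le2^m\eta\le d/(4m).$$
Thus $\Pr[N>d/m]\le\eta+1/4$.

*Volume.* With probability at least $3/4-5\eta\ge1/4$, all entries are confined and $N\le d/m$. Fix the auxiliary variables so that this still holds.

Given the earlier columns, a wild column lies in a cube of volume $(4\Delta)^m$. Any other column lies in an $\ell_1$ ball of volume $(4\Delta)^m/m!$. Integrate from the last column to the first, and sum over the at most $2^d$ possible sets of wild columns. The event has volume at most
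$$2^d(4\Delta)^{md}(m!)^{-d+d/m}\le(2m)^d(4e\Delta/m)^{md}\le(8e\Delta/m)^{md}.$$
Since $Z$ has density at most $\tau^{-md}$, we get $(8e\Delta/(m\tau))^{md}\ge1/4$. Hence $\Delta\ge m\tau/(32e)$. ∎

Call a real random variable *$c$-noisy* if its law is a mixture giving weight $c$ to the law of some $U+\xi/2$, where $\xi$ is a fair sign independent of $U$. The following converse to (2) is proved in the appendix.

**Lemma 4.** Let $S$ be a sum of independent random variables, $n'$ of which are $c$-noisy. Suppose that $\Pr[|S-z|>\Delta]\le\eta<1/30$ and $n'c>30\eta$. Then
$$\Delta\gtrsim\min\{n',\,B(n'c,\log(1/\eta))\}.$$

The last ingredient handles small budgets.

**Lemma 5.** For attributes of any types, $\mathrm{err}_{\rm iid}(2\beta)\gtrsim\min\{1,\sqrt{dL/(nI)}\}$.

*Proof.* Restrict each attribute to two values, coded as $\pm1$. Suppose a protocol has error at most $\alpha\le1/12$ with probability $1-2\beta$, and let $\rho=3\alpha$. For $\theta\in\{\pm\rho\}^d$, let $p_\theta$ be the product distribution with mean $\theta$, and let $P_\theta$ be the law of the transcript. The protocol estimates $\theta$ within $2\alpha$, so it yields a guess $\hat\theta$ that is correct with probability at least $1-2\beta$.

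Let $\theta^j$ be $\theta$ with coordinate $j$ negated. The average of $P_{\theta^j}[\hat\theta=\theta]$ over $\theta$ and $j$ is at most $2\beta/d$. By (3) and Jensen's inequality, the average of $\mathrm{KL}(P_\theta\|P_{\theta^j})$ is at least $L/2$.

Let $m_i$ be the posterior mean of $t_i$ under $p_\theta$. The product form of the transcript probabilities gives
$$\frac{dP_{\theta^j}}{dP_\theta}=\prod_i(1+x_{ij}),\qquad x_{ij}=-\frac{2\theta_j(m_{ij}-\theta_j)}{1-\rho^2}.$$
Here $\mathbb Ex_{ij}=0$ and $x_{ij}\ge-2/5$. Since $-\log(1+x)\le-x+x^2$ in this range,
$$\sum_j\mathrm{KL}(P_\theta\|P_{\theta^j})\le5\rho^2\sum_i\mathbb E\|m_i-\theta\|_2^2 .$$

Divergence from a product measure is superadditive over coordinates. With Pinsker's inequality, this gives $\|m_i-\theta\|_2^2\le2\,\mathrm{KL}(f_ip_\theta\|p_\theta)$. Also $\|m_i-\theta\|_2^2\le4d$. Lemma 1 now yields $dL\lesssim n\rho^2I$. ∎

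*Proof of Theorem 1.* The upper bounds are (5) and Lemma 2. For the lower bounds, take a protocol with error at most $\alpha$ with probability $1-\beta$. Draw the tuples uniformly from $[-1,1]^d$.

Fix a transcript whose posterior failure probability is at most $\beta$. The estimate is now a fixed vector, and the tuples are independent. Let $c$ be a median of the $c_i$, and put $\mu=nc/60$.

At least $n/2$ users have $c_i\ge c$. Their first coordinates are $c$-noisy, since a uniform variable on $[-1,1]$ has the law of $U+\xi/2$ with $U$ uniform on $[-1/2,1/2]$. Lemma 4 gives
$$\alpha\gtrsim\min\{1,\psi(\mu)/n\}\tag{8}$$
when $\mu>\beta$, and (8) is trivial otherwise.

At least $n/2$ users have $c_i\le c$, so their Lebesgue densities are at most $ce^\epsilon2^{-d}$. Fix the other tuples so that the failure probability remains at most $\beta$. Lemma 3 gives
$$\alpha\gtrsim s\,(ce^\epsilon)^{-1/d}\gtrsim s\,\big(n/(\mu e^\epsilon)\big)^{1/d}.\tag{9}$$

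If $b<\infty$, Markov's inequality gives a transcript with posterior failure probability at most $2\beta$ and $\sum_i\sup f_i\le4n2^b$. At least $n/2$ users then have $\sup f_i\le8\cdot2^b$. As before, Lemma 3 gives
$$\alpha\gtrsim s\,2^{-b/d}.\tag{10}$$
Inequalities (8)–(10) prove (6).

Finally, let $\min\{\epsilon,b\}\le d$. Since $c\le1$, (9) or (10) gives $\mathrm{err}\gtrsim s$. Then (4) gives $\mathrm{err}\gtrsim\mathrm{err}_{\rm iid}(2\beta)$, and Lemma 5 finishes the proof. ∎

**Corollary 1.** Let $\epsilon\ge d$ and $b=\infty$.

(a) If $n\ge Le^{2\epsilon/(d+2)}$, then $\mathrm{err}\asymp e^{-\epsilon/(d+2)}\sqrt{L/n}$.

(b) If $s(ne^{-\epsilon}/\beta)^{1/d}\le1/n$, then $\mathrm{err}\asymp s(ne^{-\epsilon}/\beta)^{1/d}$.

*Proof.* For (a), the choice $\mu^*=ne^{-2\epsilon/(d+2)}\ge L$ gives the upper bound. For the lower bound, use the second term in the brackets of (6) when $\mu\le d\mu^*$, and $\psi(\mu)\ge\sqrt{\mu^*L}$ otherwise. For (b), we have $\psi(\mu)\ge1$ whenever $\mu>\beta$, so $\mu=\beta$ is optimal. ∎

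The optimal error is therefore not monotone in $n$. For $d=1$ and fixed $\beta$, it grows like $e^{-\epsilon}\sqrt n$ until $n$ is of order $e^{2\epsilon/3}$. It then decays like $e^{-\epsilon/3}/\sqrt n$.

### 3.2 Estimating Frequencies Together with Means

From now on the attributes may have either type, and $b=\infty$ in the definitions of $\mathrm{err}$ and $I$.

**Sampling and hashing.** Existing methods sample some attributes and report each through a frequency oracle, such as that of [7] or local hashing [11]. Short hashes of many attributes suit frequent values, whose error comes from sampling. A long hash of one attribute suits rare values, whose error comes from collisions. We use both, and let the long hashes decide which estimate to trust.

**Theorem 2.** Let
$$R=\min\left\{1,\ \sqrt{\frac{dL}{nI}}+\frac{K}{n\log(1+\sqrt{K\omega/n})}\right\}.$$
For every $\epsilon>0$, a non-interactive protocol with $b_0=\lceil\epsilon/\log2\rceil$ bits per user has, on every dataset, error $O(R)$ with probability $1-\beta$. Moreover, $\mathrm{err}_{\rm iid}\asymp R$ for every $\epsilon$, and $\mathrm{err}\asymp R$ for $\epsilon\le d/2$.

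**Proposed method.** A *layout* consists of hash lengths $h_j\ge1$ and a random set $J\subseteq[d]$ that always satisfies $\sum_{j\in J}h_j\le b_0$. Write $w_j=\Pr[j\in J]$ and $\zeta_j=2^{-h_j}$.

> **Algorithm 2: Reporting a mixed tuple**
>
> *Input:* $t_i$, budget $\epsilon$, two layouts.
>
> 1. Round each numeric attribute at random to $\pm1$, preserving its expectation.
> 2. With fresh public randomness, pick one layout uniformly. Draw its set $J$, and uniform hash functions $H_j$ with $h_j$-bit outputs for $j\in J$.
> 3. Concatenate the values $H_j(t_i[A_j])$ and pad to $b_0$ bits.
> 4. Send this string by randomized response.

The algorithm satisfies $\epsilon$-LDP. It keeps the string with probability $\kappa\ge(1-e^{-\epsilon})/3\gtrsim\min\{1,\epsilon\}$.

Fix a layout and a value $l$ of $A_j$ with frequency $p$ after rounding. Let $Z_i=0$ unless user $i$ uses this layout and reports $A_j$. In that case let $Z_i=\mathbf 1[\text{the reported hash equals }H_j(l)]-\zeta_j$. Its mean is $w_j\kappa(1-\zeta_j)/2$ if she holds $l$, and zero otherwise. So
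$$\hat p=\frac{2\sum_iZ_i}{nw_j\kappa(1-\zeta_j)}$$
is unbiased. Also $|Z_i-\mathbb EZ_i|\le1$, and the total variance is at most $nw_j(\zeta_j+p)/2$. Apply (2) with $y=nw_j\kappa a/4$, and use $\log(1+\theta u)\ge\theta\log(1+u)$ for $0\le\theta\le1$. This gives
$$\Pr[|\hat p-p|>a]\le2\Big(1+\frac a{\zeta_j+p}\Big)^{-nw_j\kappa^2a/16}.\tag{11}$$

**Lemma 6.** With suitable layouts, Algorithm 2 achieves error $O(R)$ with probability $1-\beta$.

*Proof.* Let $C_1$ be a large constant and let $\alpha=C_1R$. We may assume $\alpha\le1$. By (1) with $\mu=n/\omega$ and $x=K$,
$$n\alpha^2I\ge C_1dL,\qquad n\alpha\log(1+\alpha\omega)\ge C_1K.\tag{12}$$
Rounding adds error $O(\sqrt{L/n})=O(\alpha)$ with probability $1-\beta/2$. It therefore suffices to estimate all frequencies of the rounded data within $\alpha$, with probability $1-\beta/2$. Put
$$\lambda_j=\frac1{2d}+\frac{\log k_j}{2K},\qquad\text{so that }\textstyle\sum_j\lambda_j=1 .$$

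If $\epsilon\le1$, let both layouts have $h_j=1$ and $J=\{j\}$ with probability $\lambda_j$, and use either estimate. By (11), it fails with probability at most $2\exp(-\Omega(n\lambda_j\epsilon^2\alpha^2))$. By (12), the exponent is $\Omega(C_1(L+\log k_j))$, so a union bound applies.

Now let $\epsilon>1$. Then $\kappa\ge1/5$ and $n\alpha^2\ge C_1L\max\{1,d/b_0\}$. Set
$$h=\min\{b_0,\lceil1/\alpha\rceil\},\qquad m=\lfloor b_0/h\rfloor,\qquad\tau=4/h.$$
Note that $\alpha h\le2$, so $\tau\ge2\alpha$.

*The fine layout* has $m$ slots of $h$ bits. An attribute with $m\lambda_j\ge1$ always receives $\lfloor m\lambda_j\rfloor$ slots. Any other attribute receives one slot with probability $m\lambda_j$. This can be done within $m$ slots: lay intervals of these lengths $m\lambda_j$ end to end, and select those that meet a uniformly shifted copy of $\mathbb Z$. We obtain
$$h_j\ge h,\qquad w_jh_j\ge b_0\lambda_j/4,\qquad w_jh\ge\min\{h,b_0/(4d)\}.$$

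Let $N_j=nw_j\kappa^2\alpha/16$ and $u_j=N_j\alpha h$. We claim that
$$u_j\gtrsim C_1L\max\{1,h/d\},\qquad N_j\log(1+\alpha/\zeta_j)\gtrsim C_1(L+\log k_j).\tag{13}$$
The first bound follows from $\max\{1,d/b_0\}\min\{h,b_0/d\}\ge\max\{1,h/d\}$. Since $\zeta_j\le1/h$ and $\alpha h\le2$, it also gives the term $L$ in the second bound. For the term $\log k_j$ there are two cases.

- If $h=b_0$, then $w_j=\lambda_j$ and $1/\zeta_j\ge\omega$, so (12) applies directly.
- Otherwise $h_j\ge1/\alpha$, so $\alpha/\zeta_j\ge2^{h_j}/h_j\ge2^{h_j/3}$. The left side is then $\gtrsim n\alpha b_0\lambda_j$. Now (12) applies, because $b_0\ge\epsilon\ge\log(1+\alpha\omega)$.

We next show that, with probability $1-\beta/4$, all fine estimates satisfy
$$|\hat p-p|\le\alpha\max\{1,p/(2\tau)\}.\tag{14}$$
Let $\bar p=\min\{p,2\tau\}$. By (11), a given value of $A_j$ violates (14) with probability at most $2(1+\alpha/(\zeta_j+\bar p))^{-N_j}$.

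By (13), the values with $\bar p\le\zeta_j$ contribute at most $2k_j(1+\alpha/\zeta_j)^{-N_j/2}\le\beta/(8d)$ in total. For a value with $\bar p>\zeta_j$, note that $N_j\ge u_j/2\ge2$. Bernoulli's inequality bounds its contribution by
$$2\Big(1+\frac\alpha{2\bar p}\Big)^{-N_j}\le\frac{8\bar p}{N_j\alpha}\Big(1+\frac{\alpha h}{16}\Big)^{-N_j/2}\le p\cdot\frac{8h}{u_j}\,e^{-u_j/40}.$$
The frequencies sum to one, so by (13) these terms also total at most $\beta/(8d)$. Summing over $j$ proves (14).

*The coarse layout* takes a uniform set of $\min\{b_0,d\}$ attributes, each with $h_0=\max\{1,\lfloor b_0/d\rfloor\}$ bits. Let $\zeta_0=2^{-h_0}$ and $u_0=n\min\{1,b_0/d\}\kappa^2\alpha^2/16\gtrsim C_1L$. By (11) and $\alpha\le1$, a coarse estimate errs by more than $\alpha$ with probability at most
$$2\Big(1+\frac1{\zeta_0+p}\Big)^{-u_0}\le2(\zeta_0+p)(5/3)^{1-u_0}.$$
An attribute has at most $b_0$ values with $p\ge\tau/2$. Over these values, $\sum(\zeta_0+p)\le b_02^{-h_0}+1\le d+1$. So with probability $1-\beta/4$, every value with $p\ge\tau/2$ has a coarse estimate within $\alpha$.

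*The aggregator* returns the fine estimate if it is at most $\tau$, and the coarse estimate otherwise. In the first case, (14) forces $p\le2\tau$, and so the error is at most $\alpha$. In the second case, (14) forces $p\ge\tau/2$, and again the error is at most $\alpha$. ∎

**Optimality.** Lemma 5 accounts for the first term of $R$. The next lemma accounts for the second, and the one after it transfers both to fixed data.

**Lemma 7.** $\mathrm{err}_{\rm iid}(2\beta)\gtrsim\min\{1,B(n/\omega,K)/n\}$.

*Proof.* Restrict the numeric attributes to $\pm1$. This leaves $e^K$ tuples; fix one of them, $v_0$. Suppose a protocol has error at most $\alpha\le1/6$ with probability $1-2\beta$, and let $\gamma=3\alpha$. Let $P_v$ be the law of the transcript when each user holds $v$ with probability $\gamma$ and $v_0$ otherwise.

The statistics of different $v$ are at least $\gamma>2\alpha$ apart, so the protocol identifies $v$ with probability at least $1-2\beta$. Under $P_{v_0}$, some $v\ne v_0$ is output with probability at most $2\beta/(e^K-1)$. For this $v$, (3) gives $\mathrm{KL}(P_v\|P_{v_0})\ge K/2$.

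We have $dP_v/dP_{v_0}=\prod_i(1+x_i)$, where $x_i=\gamma(q_i(\pi,v)/q_i(\pi,v_0)-1)$. Let $\mathbb E_i$ refer to the experiment in which user $i$ holds $v_0$ and all other users are as under $P_v$. Then $\mathbb E_ix_i=0$, and
$$\mathrm{KL}(P_v\|P_{v_0})=\sum_i\mathbb E_i[(1+x_i)\log(1+x_i)]\le\sum_i\mathbb E_i[x_i\log(1+x_i)].$$

If $\epsilon\le1$, then $|x_i|\le2\gamma\epsilon$ and $x_i\ge-1/2$, so each term is $O(\gamma^2\epsilon^2)$. If $\epsilon>1$, then $-\gamma\le x_i\le\gamma\omega$ and $\mathbb E_i(x_i)_+=\mathbb E_i(x_i)_-\le\gamma$. Each term is then at most $\gamma\log(1+\gamma\omega)+2\gamma^2$.

In both cases $K\lesssim n\alpha\log(1+\alpha\omega)$, and (1) gives the claim. ∎

**Lemma 8.** If $\epsilon\le d/2$, then $\mathrm{err}\gtrsim s$.

*Proof.* Restrict each attribute to two values, coded as $0$ and $1$, and draw the tuples uniformly. Fix a transcript with posterior failure probability at most $\beta$. By Lemma 1, the tuples are independent, and each has entropy at least $d\log2-\epsilon\ge0.19d$.

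Reveal the $n\times d$ data matrix column by column. Define $\phi_j$ and $G_j$ as in Lemma 3, with $\Delta=n\alpha$ for a protocol of error $\alpha$. Then (7) holds with $\eta=\beta$.

Call column $j$ *uncertain* if, given the revealed values of the earlier columns, its bits have average entropy at least $0.1$. By the chain rule for entropy, $\sum_j\Pr[j\text{ is uncertain}]\ge0.15d$. Hence
$$\sum_j\Pr[j\text{ is uncertain and }G_{j-1}]\ge d/8.$$
By (7), some column is uncertain after some history for which $\phi_j\le8\beta/d$.

Given that history, the bits of the column are independent. At least $n/14$ of them have entropy at least $0.05$, and such a bit is $0.01$-noisy. Lemma 4 with $\eta=8\beta/d$, together with (1), gives $n\alpha\gtrsim\min\{n,\sqrt{nL}\}$. ∎

*Proof of Theorem 2.* Lemma 6 gives the protocol. With (4) at level $\beta/2$, it also gives $\mathrm{err}_{\rm iid}\lesssim R$, since $s\le R$. Lemmas 5 and 7 give $\mathrm{err}_{\rm iid}(\beta)\ge\mathrm{err}_{\rm iid}(2\beta)\gtrsim R$. For $\epsilon\le d/2$, (4) and Lemma 8 give $\mathrm{err}\gtrsim\mathrm{err}_{\rm iid}(2\beta)$. ∎

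### 3.3 Handling Mixed Attributes with Large Budgets

When $\epsilon\gg d$, the error on fixed data can fall far below the sampling error. In the rate of this decay, a categorical attribute with a large domain counts as two numeric attributes.

**Theorem 3.** Suppose there are $d_n$ numeric and $d_c\ge1$ categorical attributes, and $\epsilon\ge d$. Put
$$D=2+d_n+2d_c,\qquad\Lambda=\log(d\max_jk_j/\beta),\qquad\Gamma=\min\{d,\epsilon/d\}.$$
For a sufficiently large absolute constant $C_0$, assume that $n\ge C_0\Lambda e^{2\epsilon/D}$ and that each categorical attribute has at least $C_0e^{2\epsilon/D}$ values. Then
$$\frac{e^{-\epsilon/D}}{\sqrt{\Gamma n}}\ \lesssim\ \mathrm{err}\ \lesssim\ e^{-\epsilon/D}\sqrt{\frac\Lambda n}.$$

*Proof.* *Upper bound.* Let $g=\lfloor(e^\epsilon-1)^{1/D}\rfloor$. If $g<2$, then $e^{\epsilon/D}=O(1)$, and (11) with $w_j=h_j=1$ suffices.

Otherwise round each numeric attribute to $g$ points, and hash each categorical attribute to $g^2$ values. Apply randomized response to the $g^{D-2}$ possible results. The replacement probability is at most $g^{-2}$. After debiasing as above, each user's contribution to each statistic is bounded by $O(1)$ and has variance $O(g^{-2})$. Bernstein's inequality gives error $O(g^{-1}\sqrt{\Lambda/n}+\Lambda/n)$, and the condition on $n$ absorbs the last term.

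*Lower bound.* Let $r=\lceil C_2e^{2\epsilon/D}\rceil$, where $C_2$ is a large constant and $C_0$ is large in terms of $C_2$. Draw the numeric part of each tuple uniformly. Independently, with probability $1/2$, set all its categorical attributes to $r+1$. Otherwise draw them uniformly from $[r]^{d_c}$, and call the tuple *light*.

Take a protocol with error $\alpha$. With probability at least $3/4$, the transcript is *good*, meaning that its posterior failure probability is at most $4\beta$.

Given a good transcript, let $S$ be $n$ times any one statistic, with variance $V$. Let $\tilde S$ be the difference of two independent copies of $S$. Then $\mathbb E\tilde S^2=2V$ and $\mathbb E\tilde S^4\le12V^2+8V$. If $V\ge1$, the Paley–Zygmund inequality gives $\Pr[\tilde S^2>V]\ge1/20$. But $\Pr[|\tilde S|>2n\alpha]\le8\beta$. Hence
$$V\le nv,\qquad\text{where }v=\max\{1/n,\,4n\alpha^2\}.$$

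Suppose that $v\le1/(100r\Gamma)$. Pick a user $i$ uniformly. Given a good transcript, the variance bound has three consequences.

- The indicator of the value $r+1$ has posterior variance at least $c_i/4$. So $c_i$ has mean at most $4v$.
- The squared distance of the numeric part from its posterior mean has mean at most $d_nv$.
- A categorical attribute with posterior probabilities $p_l$ differs from its posterior mode with probability at most $\sum_lp_l(1-p_l)$. So the number of such mismatches has mean at most $2d_crv$.

By Markov's inequality, with probability at least $1/2-1/4-3/24=1/8$ all of the following hold:

- $t_i$ is light and $c_i\le96v$;
- the squared distance is at most $24d_nv$;
- there are at most $d_c/(2\Gamma)$ mismatches.

We now bound this probability from above, given the transcript and $i$. Let $C$ denote absolute constants that do not depend on $C_2$. If $c_i\le96v$, then $f_i\le96ve^\epsilon$. The numeric ball has prior mass at most $(Cv)^{d_n/2}$. If $\Gamma=d$, no mismatch is allowed. If $\Gamma=\epsilon/d$, the number of allowed light categorical parts is at most $2^{d_c}r^{d_c/(2\Gamma)}\le(C\sqrt{C_2})^{d_c}$. Since $v\le1/r$,
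$$\frac18\le C^DC_2^{d_c/2}\,e^\epsilon\,v^{1+d_n/2}\,r^{-d_c}\le C^DC_2^{D/4}\,e^\epsilon r^{-D/2}\le\big(CC_2^{-1/4}\big)^D.$$
This is false for large $C_2$, so $v>1/(100r\Gamma)$.

The assumptions give $\Gamma\le4\epsilon/D\le2\Lambda$, and hence $n\ge100r\Gamma$. Therefore $4n\alpha^2>1/(100r\Gamma)$, as required. ∎

## 4 Related Work

Duchi et al. [3] establish minimax rates for small $\epsilon$, where the order of Harmony's numeric bound cannot be improved. Duchi and Rogers [4] obtain the dependence on $\min\{\epsilon,\epsilon^2\}$ under full interaction. Acharya et al. [5] treat $\ell_p$ losses, with a logarithmic gap at $p=\infty$. Lemma 5 recovers this factor by a change of measure familiar from best-arm identification [18]. For the Euclidean ball and squared error, Chen et al. [15] study privacy and communication jointly, and Asi et al. [21] identify the best unbiased mechanism. Park et al. [16] find the best unbiased mechanism for one numeric attribute when $\epsilon\le0.712$, and list larger budgets, cubes and other losses as open directions.

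Exponential decay in $\epsilon$ goes back to staircase mechanisms [8, 9]. As an upper bound, the exponent in Corollary 1(a) comes from the same calculation, and we do not claim that idea. To our knowledge, the full formula (6), its converse and Lemma 3 are new. Conditioning on a transcript and applying anti-concentration is the approach of Chan et al. [13] for sums of bits. The product form behind Lemmas 5 and 7 is used for interactive testing by Joseph et al. [17], and the counting argument in Lemma 1 is from Han et al. [14].

For one categorical attribute and small $\epsilon$, optimal bounds are due to Bassily and Smith [7] and Bun et al. [20]. Lemma 7 adapts the planted-item instance of [7] to whole tuples. Canonne and Gentle [6] treat large $\epsilon$, and determine the error of distribution learning up to a factor $\log n$. Theorem 2 with $d=1$ gives the exact order of the high-probability error for that problem. For fixed data, [6] also states a bound with leading term $\sqrt{\log k/(ne^\epsilon)}$. Theorem 3 with $d=1$ shows that this statement needs an additional term: the error is $\Omega(e^{-\epsilon/4}/\sqrt n)$, which matches the exponent that [6] obtains for RAPPOR.

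## 5 Conclusion

We have determined the optimal maximum error for Harmony's numeric problem, up to an absolute constant, as a function of $n$, $d$, $\epsilon$, $\beta$ and the message length. Interaction improves it by at most a constant factor. For mixed attributes, we have determined the optimal error for sampled data at every budget, and for fixed data when $\epsilon\le d/2$. The case of fixed mixed data with $\epsilon>d/2$ is not fully settled: Theorem 3 gives the exponent for large domains and large $n$, but leaves logarithmic factors open.

## References

[1] T. T. Nguyên, X. Xiao, Y. Yang, S. C. Hui, H. Shin, J. Shin. Collecting and analyzing data from smart device users with local differential privacy. arXiv, 2016.

[2] N. Wang et al. Collecting and analyzing multidimensional data with local differential privacy. ICDE, 2019.

[3] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. JASA, 2018.

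[4] J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT, 2019.

[5] J. Acharya, C. Canonne, Z. Sun, H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. arXiv:2010.06562.

[6] C. Canonne, A. Gentle. Locally private histograms in all privacy regimes. arXiv:2408.04888, version of September 2024.

[7] R. Bassily, A. Smith. Local, private, efficient protocols for succinct histograms. STOC, 2015.

[8] Q. Geng, P. Viswanath. The optimal mechanism in differential privacy. arXiv:1212.1186; multidimensional setting, arXiv:1312.0655.

[9] A. Kulesza, A. T. Suresh, Y. Wang. General staircase mechanisms for optimal differential privacy. AISTATS, 2025.

[10] P. Kairouz, S. Oh, P. Viswanath. Extremal mechanisms for local differential privacy. JMLR, 2016.

[11] T. Wang, J. Blocki, N. Li, S. Jha. Locally differentially private protocols for frequency estimation. USENIX Security, 2017.

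[12] S. Bobkov, G. Chistyakov. Bounds on the maximum of the density for sums of independent random variables. J. Math. Sci. 199:100–106, 2014.

[13] T.-H. H. Chan, E. Shi, D. Song. Optimal lower bound for differentially private multi-party aggregation. ESA, 2012.

[14] Y. Han, A. Özgür, T. Weissman. Geometric lower bounds for distributed parameter estimation under communication constraints. COLT, 2018.

[15] W.-N. Chen, P. Kairouz, A. Özgür. Breaking the communication-privacy-accuracy trilemma. NeurIPS, 2020.

[16] H.-Y. Park, S.-M. Yoon, S.-H. Lee. Exact minimax risk for locally private unbiased mean estimation in the high-privacy regime. arXiv:2612.46025.

[17] M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. FOCS, 2019.

[18] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.

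[19] S. Montgomery-Smith. The distribution of Rademacher sums. Proc. AMS 109:517–522, 1990.

[20] M. Bun, J. Nelson, U. Stemmer. Heavy hitters and the structure of local privacy. PODS, 2018.

[21] H. Asi, V. Feldman, K. Talwar. Optimal algorithms for mean estimation under local differential privacy. ICML, 2022.

## Appendix

*Proof of Lemma 4.* We use the standard blocking argument for lower tail bounds, as in [19]. Let $\nu=n'c$ and $x=\log(1/\eta)$.

Write $S=S_0+T/2$ with $T=\sum_{i\le n'}\chi_i\xi_i$. Here the $\chi_i$ are independent Bernoulli variables with mean $c$, and the fair signs $\xi_i$ are independent of the $\chi_i$ and $S_0$. Given the $\chi_i$ and $S_0$, the variable $T$ is symmetric. Hence
$$\Pr[T>2\Delta]\le\Pr[|S-z|>\Delta]\le\eta.$$

For an integer $1\le m\le n'$, split $T$ into $m$ blocks of at least $n'/(2m)$ terms. A block sum $T'$ is symmetric and integer-valued. It satisfies $\lambda:=\mathbb ET'^2\ge\nu/(2m)$ and $\mathbb ET'^4\le\lambda+3\lambda^2$. By the Paley–Zygmund inequality,
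$$\Pr\big[T'\ge\max\{1,\sqrt\lambda/2\}\big]\ge\frac9{32}\cdot\frac{\lambda}{1+3\lambda}\ge\frac1{30}\min\{1,\nu/m\}.$$

Choose the largest $m\le n'$ for which the $m$-th power of the right side exceeds $\eta$. The assumptions ensure that $m=1$ qualifies. The blocks are independent, so
$$2\Delta\ge\max\{m,\sqrt{\nu m/8}\}.$$

If $m=n'$, we are done. Otherwise $M=m+1\le2m$ satisfies $x\le M\log(30\max\{1,M/\nu\})$.

If $M\ge x/4$, then $\Delta\gtrsim x+\sqrt{\nu x}\ge B(\nu,x)$ by (1).

If $M<x/4$, then $M>\nu$, because $\log30<4$. Thus $x/\nu>4$, and
$$x\le M\log(30x/\nu)\lesssim M\log(1+\sqrt{x/\nu}).$$
So $\Delta\gtrsim M\gtrsim B(\nu,x)$. ∎
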